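# Association Testing under Differential Genotyping Error in Genome Wide Association Studies: An Exact Criterion and an Efficient Procedure

Claude

*Autonomous unpublished manuscript*

**Running title:** Separating Association from Genotyping Error

## Summary

Case-control genome wide association studies (GWASs) screen single nucleotide polymorphisms (SNPs) for Hardy–Weinberg equilibrium (HWE), largely to avoid false positives caused by genotyping errors. We determine when association can be separated from such errors at all. Every SNP may have its own unknown error matrix, different in cases and controls. We assume that each call depends only on the true genotype at that SNP, independently between SNPs.

For a block of pairwise correlated SNPs, with control haplotypes in HWE and positive, invertible error matrices, we prove a dichotomy. Some haplotype distributions are *stars*, an explicit algebraic condition met by every block of one or two SNPs. In a star, errors can reproduce every sufficiently small single-SNP effect exactly, so no HWE cutoff or other procedure can tell them apart. In every other block, errors can reproduce at most five non-null sets of genotype odds ratios per SNP.

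We give a likelihood ratio test that keeps its level in finite samples for all error matrices, with or without HWE. In the non-star blocks, apart from certain symmetric cases, it attains the sharp asymptotic detection threshold at small significance levels. For regular triples of SNPs, an explicit conditional test with two degrees of freedom carries the same information. If a SNP has a perfect proxy or is nested between two others, this information tends to that of Pearson's test on error-free genotypes as the error rates tend to zero.

## 1 Introduction

Cases and controls in a GWAS are often collected, stored or genotyped separately. Their genotyping errors then differ, and small differences suffice to create false associations (Clayton et al., 2005). Three kinds of remedy are in use.

The first relies on HWE. SNPs that deviate from HWE in controls are usually discarded. Boehringer and Holzmann (2026) replace the arbitrary cutoff by a test that conditions the association statistic on the HWE statistic, so that suspicious SNPs lose weight gradually. Neither procedure models the errors. HWE tests are known to detect them poorly, and errors that act independently on the two alleles preserve HWE (Cox and Kraft, 2006; Zou and Donner, 2006).

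The second remedy estimates error rates from a validation sample (Gordon et al., 2004), which requires additional genotyping. The third uses linkage disequilibrium (LD), either through a fitted haplotype model (Scheet and Stephens, 2008) or by flagging SNPs whose signal disagrees with that of a neighbour (Lee et al., 2010). To our knowledge, these methods carry no guarantee when the neighbours are also misclassified in an unknown, group-specific way.

This paper takes up the question behind HWE screening: if any SNP may be misclassified, and differently in the two groups, which associations can still be established, and at what cost? For single-SNP effects in blocks of pairwise correlated SNPs with controls in HWE, we give an exact criterion and the efficient information. No validation data, reference panel or model for LD is needed.

The closest mathematical work concerns latent structure. Error rates can be identified from measurements that are conditionally independent given a latent class (Kruskal, 1977; Hui and Walter, 1980; Allman et al., 2009), and related results hold for Markov models on trees (Chang, 1996; Casanellas et al., 2021). We assume no such structure for the true genotypes, and our criterion includes blocks in which no triple has a latent class representation. Sturmfels and Zwiernik (2013) describe coordinatewise noise on binary variables, which corresponds to allele-wise errors on phased haplotypes. Our stars lie on the tangential variety that they study, and we use their cumulant form of Cayley's hyperdeterminant. Here the data are unphased and the errors are general.

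Three of our tools are classical. They are the eigenvector method for three-way tables (see Chang, 1996), the reading of a table as the multiplication law of an algebra (see Bürgisser et al., 1997), and the analysis of multinomial likelihood ratio tests at small levels (Hoeffding, 1965).

Section 2 states the criterion, introduces the tests and derives their power. Section 3 gives examples, and Section 4 discusses consequences and limitations. The proofs are in the supplementary appendix.

## 2 Association under genotyping error

### 2.1 The error model

Consider a fixed block of $L$ SNPs with true genotypes $G=(G_1,\dots,G_L)\in\{0,1,2\}^L$. Let $P$ and $Q$ be the distributions of $G$ in controls ($i=1$) and cases ($i=2$). We observe independent samples of sizes $N_1$ and $N_2$, with $N=N_1+N_2$. In asymptotic statements, $N_1/N\to c\in(0,1)$. Distributions and functions are treated as vectors in $(\mathbb R^3)^{\otimes L}$, so that $\varphi\cdot P=E_P\varphi$.

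An *error matrix* $K_j$ is any $3\times3$ matrix whose columns are probability vectors. Its entry $K_j(b\mid a)$ is the probability of calling $b$ at SNP $j$ when $G_j=a$. A *channel* is a product $K=K_1\otimes\dots\otimes K_L$. It is *positive* if all its entries are positive, however small.

The groups have unknown channels $K^{(1)}$ and $K^{(2)}$, so the calls have distributions $K^{(1)}P$ and $K^{(2)}Q$. Under the hypothesis $P=Q$, this pair belongs to the compact set
$$
\mathcal N=\{(KP',K'P') : P' \text{ any distribution},\ K,K' \text{ any channels}\}.
$$
A test is *valid* at level $\alpha$ if it rejects with probability at most $\alpha$ throughout $\mathcal N$. This covers allelic dropout, merged clusters and swapped allele labels. It also covers genotype-dependent missingness at each SNP, if missing calls are recoded as a fixed genotype.

Let $\mathcal G$ be the group of products $R=R_1\otimes\dots\otimes R_L$ of invertible real $3\times3$ matrices with column sums one. Let $\mathcal G_P=\{R\in\mathcal G:RP=P\}$. We call the block *asymmetric* if $\mathcal G_P$ contains only the identity.

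Throughout, $X_j$ denotes a $3\times3$ matrix with column sums zero, acting on coordinate $j$. Put
$$
T=\Big\{\sum_{j=1}^L X_jP\Big\},\qquad \Phi=\{\varphi:\varphi\cdot v=0\text{ for all }v\in T\}.
$$
Thus $T$ contains the first-order changes that errors can cause, and $\Phi$ contains the scores whose means are insensitive to them.

### 2.2 Effects that errors can imitate

Our results on power use the following assumption.

**(A)** In controls, $G=A+A'$ for independent, identically distributed haplotypes $A,A'\in\{0,1\}^L$, and $\kappa_{jk}=\operatorname{Cov}(A_j,A_k)\neq0$ for all $j,k$.

The haplotype distribution is otherwise arbitrary. Write $\rho_j=EA_j$. For distinct $j,k,l$, let
$$
\kappa_{jkl}=E(A_j-\rho_j)(A_k-\rho_k)(A_l-\rho_l),\qquad
D_{jkl}=\kappa_{jkl}^2+4\kappa_{jk}\kappa_{jl}\kappa_{kl}.
$$
The quantity $D_{jkl}$ is the hyperdeterminant of the haplotype table of the three SNPs.

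We call the block a *star* if there are real numbers $a_1,\dots,a_L$ such that
$$
E\prod_{j\in S}(A_j-a_j)=0\qquad\text{for all }S\subseteq\{1,\dots,L\}\text{ with }|S|\ge2. \tag{1}
$$
The basic example is a star-shaped genealogy, in which no haplotype carries two of the mutations.

An *effect* at SNP 1 is a positive function $w$ on $\{0,1,2\}$ with $E_Pw(G_1)=1$. The corresponding case distribution is $Q_w(g)=w(g_1)P(g)$. Ratios of values of $w$ are the genotype odds ratios, so every mode of inheritance is included. The numbering of the SNPs is arbitrary.

**Theorem 1.** *Suppose that (A) holds and that $K^{(1)}$ and $K^{(2)}$ are invertible.*

*(a) Let the block be a star and let $K^{(2)}$ be positive. For every effect $w$ sufficiently close to $1$ there is a channel $K_w=K^{(2)}+O(\|w-1\|)$ with*
$$K^{(2)}Q_w=K_wP.$$
*Hence every valid test has power at most $\alpha$ against $w$, at every sample size.*

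*(b) If the block is not a star, then $(K^{(1)}P,K^{(2)}Q_w)\in\mathcal N$ for at most five effects $w\neq1$. Moreover, $\mathcal G_P$ is finite, and*
$$
f(G_1)P=\sum_jX_jP\quad\text{implies}\quad f=0\text{ and }X_1=\dots=X_L=0. \tag{2}
$$

**Corollary 1.** *Suppose that (A) holds. Every block with $L\le2$ is a star. A triple is a star if and only if $D_{123}=0$. A block containing a triple with $D_{jkl}\ne0$ is not a star, and it is asymmetric if in addition*
$$
\kappa_{jk}\kappa_{jl}\kappa_{kl}/D_{jkl}\notin\{1/4,\,2/9\}. \tag{3}
$$

Both results are proved in Appendix A.2.

**Remark 1.** In part (a), the true genotypes under the imitating null hypothesis are in HWE, so assuming HWE does not help. Any procedure based on the $3\times2$ table of one SNP, including any HWE filter, reports the artefact exactly as often as the true effect.

**Remark 2.** Statement (2) says that no single-SNP effect can be imitated even to first order. Three SNPs are therefore necessary, and they suffice unless one polynomial in the haplotype frequencies vanishes. In particular, they suffice whenever $\kappa_{12}\kappa_{13}\kappa_{23}>0$.

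### 2.3 A likelihood ratio test and its power

Let $\hat U_i$ be the empirical distribution of the calls in group $i$. With KL denoting Kullback–Leibler divergence, set
$$
\Lambda=\min_{(V_1,V_2)\in\mathcal N}\big\{N_1\,\mathrm{KL}(\hat U_1\|V_1)+N_2\,\mathrm{KL}(\hat U_2\|V_2)\big\}.
$$
Let $\nu=2(3^L-1)$, and let $x_\alpha>\nu$ solve $e^{-x}(ex/\nu)^\nu=\alpha$. The test rejects if $\Lambda\ge x_\alpha$.

We consider alternatives $Q=(1+tu)P$, where $u$ is any function of $G$ with $E_Pu=0$. This allows several causal variants, typed or untyped. For invertible channels define
$$
U_i=K^{(i)}P,\qquad \varphi^{(i)}=(K^{(i)})^{-T}\varphi,\qquad \sigma_i^2(\varphi)=\operatorname{Var}_{U_i}\varphi^{(i)}.
$$
Evaluated at the calls, $\varphi^{(i)}$ is unbiased for $\varphi(G)$. The *information* is
$$
I(u)=\sup_{\varphi\in\Phi}\Big\{2\operatorname{Cov}_P(\varphi,u)-\frac{\sigma_1^2(\varphi)}{c}-\frac{\sigma_2^2(\varphi)}{1-c}\Big\}. \tag{4}
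$$

To cover symmetric blocks, let $I_*(u)$ be the minimum over $\Gamma\in\mathcal G_P$ of the same supremum with $\sigma_1^2(\Gamma^T\varphi)$ in place of $\sigma_1^2(\varphi)$. For asymmetric blocks, $I_*=I$. In a non-star block, both quantities are positive exactly when $uP\notin T$. By (2), this holds for every nonzero $u$ that depends on a single genotype.

**Theorem 2.** *(a) The test is valid at level $\alpha$ for all $N_1,N_2$. This does not require (A).*

*For (b) and (c), suppose that (A) holds and that the block is not a star. The channels may depend on $N$, provided they converge to invertible limits, at which $I$ and $I_*$ are evaluated. Let $\alpha\to0$ with $\log(1/\alpha)=o(N)$. Let $Q=(1+tu)P$ with $P,u$ fixed, $t>0$ and*
$$
\frac{Nt^2}{2\log(1/\alpha)}\to r\in(0,\infty).
$$

*(b) If $rI_*(u)>1$, the power of the test tends to one.*

*(c) If $rI(u)<1$ and the limiting channels are positive, the power of every valid test tends to zero.*

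**Remark 3.** Testing $m$ blocks at level $0.05/m$ controls the familywise error rate, whatever the dependence between blocks. For asymmetric non-star blocks and positive channels, the sample size $2\log m/\{t^2I(u)\}$ is then necessary and sufficient to first order.

### 2.4 A conditional test for three SNPs

Computing $\Lambda$ requires a global minimization, and $x_\alpha$ is conservative. For $L=3$ and $\alpha=5\times10^{-8}$ it is about $106$, against $16.8$ on the same scale for a $\chi^2_2$ test. We therefore also give an explicit asymptotic test. Call a triple *regular* if (A) and (3) hold and $D_{123}>0$.

For a $3\times3\times3$ table $U$ with two-way margins $M_{12},M_{13},M_{23}$, define
$$
J_a=U(a,\cdot,\cdot)M_{23}^{-1},\qquad
\omega=(M_{13}M_{23}^{-1}M_{12}^T)^{-1}(\operatorname{tr}J_a)_{a=0,1,2},\qquad
\Omega=\sum_a\omega_aJ_a .
$$
Let the columns of $B_2$ be the eigenvectors of $\Omega$, ordered by increasing eigenvalue. Put $B_1=M_{12}B_2^{-T}$ and $B_3=M_{23}^TB_2^{-T}$. Rescale all columns to sum to one, and set $B(U)=B_1\otimes B_2\otimes B_3$. For a regular triple, $B(U_i)^{-1}U_i$ is a diagonal table that does not depend on the invertible channel (Appendix A.4).

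Let $\chi$ be the following vector of eight indicator functions on $\{0,1,2\}^3$:

- two *majority* components, indicating that at least two indices equal $0$, respectively $1$;
- six *fit* components, indicating the six cells with three distinct indices.

In group $i$, give each individual the vector of scores $B(\hat U_i)^{-T}\chi$, evaluated at that individual's calls. Let $\hat\theta_i$ and $\hat\Sigma_i$ be the sample mean and covariance matrix of these scores. With $\Delta=\hat\theta_2-\hat\theta_1$ and $\hat\Sigma=\hat\Sigma_1/N_1+\hat\Sigma_2/N_2$, define
$$
W=\Delta^T\hat\Sigma^{-1}\Delta-\Delta_{\rm fit}^T\hat\Sigma_{\rm fit}^{-1}\Delta_{\rm fit}.
$$
The subscript selects the six fit components. We set $W=0$ if any step is undefined over the reals.

**Theorem 3.** *Consider a regular triple and fixed positive, invertible channels. Let $Q=(1+u/\sqrt N)P$, where $u=f_1(G_1)+f_2(G_2)+f_3(G_3)$ has mean zero. Then $W$ converges in distribution to $\chi^2_2(I(u))$, where $I(u)$ is the noncentrality parameter. In particular, the limit is $\chi^2_2$ under $P=Q$, however much the channels differ.*

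**Remark 4.** $W$ is the Wald statistic of the majority components given the fit components. It thus follows the idea of Boehringer and Holzmann (2026) of conditioning on goodness of fit, here applied after the errors have been removed.

**Remark 5.** For a regular triple, the eigenvalues of $\Omega(U_1)^{-1}$ are $(1-\rho_*)^2$, $2\rho_*(1-\rho_*)$ and $\rho_*^2$ for a real number $\rho_*$, whatever the invertible channel. A departure from this pattern cannot be blamed on errors of the kind modelled here. If $A_2$ and $A_3$ are independent given $A_1$, these eigenvalues are the true genotype frequencies at SNP 1.

### 2.5 The cost of robustness

With error-free genotypes, Pearson's test at SNP 1 has noncentrality
$$
I_0(u)=c(1-c)\operatorname{Var}_P\big(E_P[u\mid G_1]\big)
$$
under $Q=(1+u/\sqrt N)P$. Although a triple has 36 unknown error parameters, they need not reduce this information appreciably.

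Call SNP 1 *anchored* in a triple if, after relabelling alleles, either $A_2=A_1$ almost surely or $A_2\le A_1\le A_3$ almost surely.

**Theorem 4.** *Let $L=3$, let (A) hold and let SNP 1 be anchored. Then $D_{123}>0$, and the triple is regular unless $\rho_1\in\{1/3,1/2,2/3\}$. Suppose that every genotype is miscalled with probability at most $\epsilon\le1/4$ in both groups. Then, for all $u$,*
$$
I(u)\ge \frac{I_0(u)}{1+C\epsilon},
$$
*where $C$ depends only on the haplotype distribution. If $u$ depends only on $G_1$, then also $I(u)\le I_0(u)$.*

**Remark 6.** Consider a regular anchored triple whose error rates tend to zero, however slowly. By Theorems 2 and 4, the likelihood ratio test reaches the first-order detection threshold of the error-free Pearson test. The errors may be of much larger order than the effect.

**Remark 7.** Rare recombinants do little harm. For a nonconstant function $u$ of $G_1$, the ratio $I(u)/I_0(u)$ tends to one when $\epsilon\to0$ and the haplotype distribution tends to an anchored one satisfying (A). This is shown in Appendix A.5.

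### 2.6 Covariates and sample quality

Categorical covariates can be handled by stratification. If $P=Q$ within each stratum, one adds the statistics $\Lambda$ and the constants $\nu$ over strata. The proof of Theorem 2(a) applies unchanged.

Unrecorded sample quality makes errors dependent between SNPs. Suppose that each individual has a random channel, independent of genotype within each group, with largest miscall probability $\epsilon$. Expanding the product around the identity shows that the mean channel differs from the product of the mean error matrices by at most $C_LE\epsilon^2$ in the $\ell^1$ operator norm.

Validity is restored by enlarging $\mathcal N$ to its $\ell^1$ neighbourhood of radius $\tau$, where $\tau\ge C_LE\epsilon^2$ in both groups. If $\tau=o(t)$, Theorem 2(b) still holds, because its proof is unaffected by perturbations of order $o(t)$.

## 3 Examples

### 3.1 A single SNP

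Suppose that an allele has frequency $0.3$ in both groups, and that in cases each copy of the other allele is misread with probability $0.02$. The case calls are in exact HWE with allele frequency $0.314$. They have the same distribution as under a multiplicative effect with odds ratio about $1.07$.

With 50,000 individuals per group, Pearson's statistic has noncentrality about $46$. Its critical value at level $5\times10^{-8}$ is $33.6$. The artefact will usually be reported, and the HWE statistics give no warning.

### 3.2 A block in which triples do not suffice

Take four mutually exclusive mutations and flip each allele independently with a small probability. Regard the result as the true haplotype distribution. It is a star with full support. Now add $\gamma(-1)^{x_1+\dots+x_4}$ to the probability of each haplotype $x$, for a small $\gamma\neq0$.

All three-way margins are unchanged, so every triple remains a star. These margins determine the numbers in (1), through $\rho_j-a_j=-\kappa_{jkl}/(2\kappa_{kl})$. The fourth-order moment in (1) now equals $\gamma$, so the block is not a star. With positive, invertible channels, small effects can be established from the four SNPs together but from no three of them.

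### 3.3 Blocks without recombination

Suppose that each pair of SNPs shows at most three of its four haplotypes. If the carriers of one allele at SNP 1 vary at SNP $j$, then the carriers of the other allele do not. It follows that SNP 1 is anchored in some triple whenever each of its alleles occurs on at least two haplotypes of the block. Theorem 4 thus covers every mutation that has further typed variation on both sides of it in the genealogy.

## 4 Discussion

No use of the HWE statistic at a single SNP can protect against all differential genotyping errors while retaining power. HWE becomes useful in another way once several SNPs are considered. It determines exactly which blocks separate association from error, and in regular triples it yields an explicit correction. For anchored SNPs with small error rates, the correction costs almost no information. This suggests testing a SNP together with two well-chosen neighbours.

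The results have limits. Errors that depend on neighbouring genotypes are outside the model, as are errors shared between SNPs beyond the allowance of Section 2.6. This excludes imputed genotypes. A rejection concerns the whole block, and population stratification remains a separate problem.

The finite-sample guarantee belongs to $\Lambda$. The guarantee for $W$ is asymptotic, assumes HWE, and is not uniform near irregular triples or zero error rates. All power statements keep the haplotype distribution fixed, so they do not cover variants whose frequency tends to zero. We report no simulations, and the calibration of $W$ at genome-wide levels should be examined before it is applied.

## A Supplementary appendix

### A.1 An algebra attached to the block

Assume (A). Let $\mathcal F$ be the space of polynomials spanned by $1$, $x+x'$ and $xx'$. Evaluation at $(A_1,A_1')$ identifies $\mathcal F$ with the functions of $G_1$. We use the inner product $\langle f,g\rangle=E_Pf(G_1)g(G_1)$ and write $Y^*$ for the adjoint of a linear map $Y$. A product such as $w\varphi$ means the pointwise product of functions of $G_1$.

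For $j\ge2$ put
$$
Z_j=\rho_1+(A_j-\rho_j)\kappa_{11}/\kappa_{1j},
$$
so that $E[Z_j\mid A_1]=A_1$. Define $Z_j'$ from $A'$ in the same way. The map $f\mapsto f^{[j]}=f(Z_j,Z_j')$ is a bijection from $\mathcal F$ onto the functions of $G_j$. For $S\subseteq\{2,\dots,L\}$ define the multilinear map
$$
\mu_S(f_j:j\in S)=E\Big[\prod_{j\in S}f_j^{[j]}\,\Big|\,G_1\Big]\in\mathcal F .
$$

To compute it, fix a real number $a$ and write
$$
\varepsilon=x-a,\qquad \varepsilon'=x'-a,\qquad s=\varepsilon+\varepsilon',\qquad d=\varepsilon\varepsilon'.
$$
Then $1,s,d$ is a basis of $\mathcal F$. Let $m_S$ be the affine function with
$$m_S(A_1)=E\Big[\prod_{j\in S}(Z_j-a)\,\Big|\, A_1\Big].$$
Thus $m_\emptyset=1$ and $m_{\{j\}}=\varepsilon$. By independence of the haplotypes,
$$
E\Big[\prod_{j\in S}(Z_j-a)\prod_{j\in S'}(Z_j'-a)\,\Big|\,A_1=x,A_1'=x'\Big]=m_S(x)\,m_{S'}(x'). \tag{5}
$$
Every $\mu_S$ is obtained by expanding the product and applying (5). The result is symmetric in $x,x'$, so it depends only on $G_1$. In particular, $\mu_\emptyset=1$ and $\mu_{\{j\}}(f)=f$. The latter identity shows that the $(1,j)$ margin of $P$ has rank three.

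**Pairs.** Fix distinct $j,k\ge2$ and write $f*g=\mu_{\{j,k\}}(f,g)$. This is polynomial multiplication followed by reduction modulo $q(x)$ and $q(x')$, where
$$
q(x)=(x-a)^2-m_{\{j,k\}}(x)
=(x-\rho_1)^2-\frac{\kappa_{11}\kappa_{1jk}}{\kappa_{1j}\kappa_{1k}}(x-\rho_1)-\frac{\kappa_{11}^2\kappa_{jk}}{\kappa_{1j}\kappa_{1k}}. \tag{6}
$$
The polynomial $q$ does not depend on $a$. It satisfies $q(\rho_1)\ne0$ and has discriminant $\kappa_{11}^2D_{1jk}/(\kappa_{1j}\kappa_{1k})^2$.

If $D_{1jk}\neq0$, then $q$ has distinct roots $z_0,z_1\in\mathbb C$. Evaluation at $(z_0,z_0)$, $(z_0,z_1)$ and $(z_1,z_1)$ identifies the complexification of $(\mathcal F,*)$ with $\mathbb C^3$ under coordinatewise multiplication. Write $\rho_1=(1-\rho_*)z_0+\rho_*z_1$. The functional $E_Pf=f(\rho_1,\rho_1)$ gives the three coordinates the weights
$$
\lambda=\big((1-\rho_*)^2,\ 2\rho_*(1-\rho_*),\ \rho_*^2\big),\qquad
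\rho_*(1-\rho_*)=\frac{-q(\rho_1)}{(z_1-z_0)^2}=\frac{\kappa_{1j}\kappa_{1k}\kappa_{jk}}{D_{1jk}}. \tag{7}
$$
These weights are nonzero. They are distinct unless $\rho_*\in\{1/3,1/2,2/3\}$, which is the case excluded by (3).

If $D_{1jk}=0$, choose $a$ to be the double root of $q$. Then
$$
s*s=2d,\qquad s*d=d*d=0. \tag{8}
$$
The automorphisms of this algebra are the maps
$$
Y_{\xi,\zeta}:\quad 1\mapsto1,\quad s\mapsto\xi s+\zeta d,\quad d\mapsto\xi^2d\qquad(\xi\ne0).
$$

**Lemma 1.** *The block is a star if and only if, for some $a\ne\rho_1$, we have $m_S=0$ for all $S\subseteq\{2,\dots,L\}$ with $|S|\ge2$.*

*Proof.* The case $L=1$ is trivial. Suppose that (1) holds. Then $\kappa_{1j}=-(\rho_1-a_1)(\rho_j-a_j)$, so $a_j\neq\rho_j$ for all $j$. For $j\ge2$, the functions $E[A_j-a_j\mid A_1]$ are nonconstant, have nonzero mean and are orthogonal to $A_1-a_1$. They are therefore nonzero multiples of one function $A_1-a$ with $a\neq\rho_1$. Hence $A_j-a_j$ is a nonzero multiple of $Z_j-a$. For $|S|\ge2$, condition (1) makes $m_S(A_1)$ orthogonal to both $1$ and $A_1-a_1$, so $m_S=0$.

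Conversely, choose $a_j$ so that $A_j-a_j$ is proportional to $Z_j-a$, and put $a_1=\rho_1+\kappa_{11}/(\rho_1-a)$. Then $E(A_1-a_1)(A_1-a)=0$, which gives (1) for $S=\{1,j\}$. The other cases follow from $m_S=0$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Let $\mathcal A$ be the group of invertible linear maps $Y$ on $\mathcal F$ such that
$$
Y\mu_S(f_j:j\in S)=\mu_S(Yf_j:j\in S)\qquad\text{for all }S\text{ and all }f_j.
$$
The case $S=\emptyset$ says that $Y1=1$. The next lemma matches imitable effects with elements of $\mathcal A$.

**Lemma 2.** *Let $w$ be an effect. The solutions $R\in\mathcal G$ of $RP=Q_w$ correspond one-to-one to the maps $Y\in\mathcal A$ with $Y^*1=w$, through*
$$
R_1^T\varphi=(Y^*)^{-1}(w\varphi),\qquad R_j^Tf^{[j]}=(Yf)^{[j]}\quad(j\ge2). \tag{9}
$$

*Proof.* Given $R$, define $Y$ by the first equation in (9), and define $Y_j$ by $R_j^Tf^{[j]}=(Y_jf)^{[j]}$. Integrate the functions $\varphi(G_1)\prod_{j\in S}f_j^{[j]}$, which span all functions of $G$, and use $R_j^T1=1$. This shows that $RP=Q_w$ is equivalent to
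$$
\langle R_1^T\varphi,\mu_S(Y_jf_j)\rangle=\langle w\varphi,\mu_S(f_j)\rangle
$$
for all $\varphi$, $S$ and $f_j$. The right side equals $\langle R_1^T\varphi,Y\mu_S(f_j)\rangle$, so the condition is $\mu_S(Y_jf_j)=Y\mu_S(f_j)$. Taking $S=\{j\}$ gives $Y_j=Y$, whence $Y\in\mathcal A$. Taking $\varphi=1$ in (9) gives $Y^*1=w$.

Conversely, for such a $Y$, the matrices defined by (9) are invertible and satisfy $R_j^T1=1$. The same computation gives $RP=Q_w$. ∎

Call a linear map $Y$ on $\mathcal F$ a *derivation* if, for all $S$ and all arguments,
$$
Y\mu_S(f_j:j\in S)=\sum_{k\in S}\mu_S(\dots,Yf_k,\dots), \tag{10}
$$
where only the $k$th argument is changed in the $k$th term.

**Lemma 3.** *If there is a nonzero derivation, the block is a star.*

*Proof.* By Lemma 1 we may assume $L\ge3$. A derivation $Y\ne0$ satisfies $Y1=0$ and the Leibniz rule for each pair product $*$. The algebra $\mathbb C^3$ has no nonzero derivation: it is spanned by idempotents $e$, and $Ye=2e*Ye$ forces $Ye=0$. Hence $D_{1jk}=0$ for every pair.

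Fix a pair, let $a$ be its double root, and write $Ys=\gamma+\xi s+\zeta d$. Applying $Y$ to $s*s=2d$ gives $Yd=\gamma s+2\xi d$. Applying it to $s*d=0$ gives $3\gamma d=0$. Thus
$$
Ys=\xi s+\zeta d,\qquad Yd=2\xi d,\qquad(\xi,\zeta)\ne(0,0).
$$
The range of $Y$ is either $\operatorname{span}(s,d)=\{f:f(a,a)=0\}$ or the line spanned by $(x-a)(x'-a)$. In both cases the range determines $a$. All pairs therefore have the same double root $a\neq\rho_1$. By (6), $m_S=0$ whenever $|S|=2$.

We continue by induction. Let $|S|=n\ge3$, and suppose that $m_{S'}=0$ for $2\le|S'|<n$. Write $m_S=b_0+b_1\varepsilon$. In the expansion by (5), only two terms survive in each of the following expressions:
$$
\begin{aligned}
\mu_S(s,\dots,s)&=m_S(x)+m_S(x')=2b_0+b_1s,\\
\mu_S(d,s,\dots,s)&=m_S(x)\varepsilon'+\varepsilon\, m_S(x')=b_0s+2b_1d.
\end{aligned}
$$
The second formula holds for any position of $d$. Equation (10) with all arguments equal to $s$ becomes
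$$
b_1(\xi s+\zeta d)=n\xi(2b_0+b_1s)+n\zeta(b_0s+2b_1d).
$$
Comparing coefficients gives
$$
\xi b_0=0,\qquad (n-1)\xi b_1+n\zeta b_0=0,\qquad \zeta b_1=0.
$$
If $\xi\neq0$, the first two equations give $b_0=b_1=0$. If $\xi=0$, then $\zeta\ne0$ and the last two equations do. Hence $m_S=0$, and Lemma 1 applies. ∎

*Proof of Theorem 1(a).* Take $a$ from Lemma 1. Then $m_S$ equals $\varepsilon^{|S|}$ reduced modulo $\varepsilon^2$. By (5), each $\mu_S$ is the iterated product in the algebra (8). Thus every $Y_{\xi,\zeta}$ belongs to $\mathcal A$.

Put $b=\rho_1-a\neq0$, so that $E_Ps=2b$ and $E_Pd=b^2$. For an effect $w$, the condition $Y_{\xi,\zeta}^*1=w$ reads
$$
\langle w,s\rangle=2\xi b+\zeta b^2,\qquad\langle w,d\rangle=\xi^2b^2.
$$
For $w$ near $1$, these equations have a smooth solution near $(\xi,\zeta)=(1,0)$. Lemma 2 gives $Q_w=RP$ with $R_j=\mathrm{Id}+O(\|w-1\|)$. Since $K^{(2)}$ is positive, $K_w=K^{(2)}R$ is a channel for $w$ close enough to $1$. ∎

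*Proof of Theorem 1(b).* We first prove (2). Suppose that $f(G_1)P=\sum_jX_jP$. Define $Y$ and $Y_j$ by
$$
Y^*\varphi=f\varphi-X_1^T\varphi,\qquad X_j^Tg^{[j]}=(Y_jg)^{[j]}.
$$
Integrating the same functions as in Lemma 2 gives
$$
Y\mu_S(f_j:j\in S)=\sum_{k\in S}\mu_S(\dots,Y_kf_k,\dots).
$$
Taking $S=\{j\}$ gives $Y_j=Y$. So $Y$ is a derivation, and $Y=0$ by Lemma 3. Hence $X_j=0$ for $j\ge2$, and $X_1^T\varphi=f\varphi$ for all $\varphi$. Taking $\varphi=1$ gives $f=0$, and then $X_1=0$.

Next we show that $|\mathcal A|\le6$. By Lemma 1, $L\ge3$. If some $D_{1jk}\ne0$, then $\mathcal A$ embeds in the automorphism group of $\mathbb C^3$, which consists of the six coordinate permutations.

Otherwise $\mathcal A$ is a real algebraic subgroup of $\{Y_{\xi,\zeta}\}$. Its Lie algebra consists of derivations and is therefore zero. A real algebraic group of dimension zero is finite. The homomorphism $Y_{\xi,\zeta}\mapsto\xi$ has torsion-free kernel, so it embeds $\mathcal A$ in $\{\pm1\}$.

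By Lemma 2, $\mathcal G_P$ is finite and $Q_w\in\mathcal GP$ for at most five $w\neq1$. Finally, suppose that
$$(K^{(1)}P,K^{(2)}Q_w)=(KP',K'P')\in\mathcal N.$$
All $(1,j)$ margins on the left have rank three. Hence every factor of $K$ and $K'$ is invertible, and
$$
Q_w=(K^{(2)})^{-1}K'K^{-1}K^{(1)}P\in\mathcal GP. \tag{11}
$$
This completes the proof. ∎

*Proof of Corollary 1.* The statements for $L\le3$ follow from Lemma 1 and (6). A sub-block of a star is a star by (1). For the last statement, number the triple so that it contains SNP 1. By Lemma 2, an element of $\mathcal G_P$ corresponds to a map $Y\in\mathcal A$ with $E_PYf=E_Pf$ for all $f$. This map is a permutation preserving the weights (7). Under (3) the weights are distinct, so $Y$ is the identity. ∎

### A.3 Proof of Theorem 2

*Part (a).* Agrawal (2020, Theorem I.3) shows the following. If $\hat V$ is the empirical distribution of $n$ independent draws from a distribution $V$ on $k$ points, then
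$$
E\exp\{hn\,\mathrm{KL}(\hat V\|V)\}\le(1-h)^{-(k-1)},\qquad 0\le h<1.
$$
Under the null hypothesis, $\Lambda$ is at most the value of its objective at the true pair. Hence $Ee^{h\Lambda}\le(1-h)^{-\nu}$. Markov's inequality with $h=1-\nu/x_\alpha$ gives (a).

For the other parts, note that $x_\alpha\sim\log(1/\alpha)$, $t\to0$ and $t\sqrt N\to\infty$. Put $\delta=uP$, so that $\varphi\cdot\delta=\operatorname{Cov}_P(\varphi,u)$. Below, $K^{(i)}$, $U_i$ and $\varphi^{(i)}$ refer to the channels at sample size $N$, and all of them converge.

**Lemma 4.** *(i) Let $(V_1,V_2)\in\mathcal N$ be a sequence with $V_i=U_i+O(t)$, and put $P_i=(K^{(i)})^{-1}V_i$. Along a subsequence, there is $\Gamma\in\mathcal G_P$ such that*
$$
\varphi\cdot(P_2-\Gamma P_1)=O(t^2)\qquad\text{for all }\varphi\in\Phi.
$$

*(ii) Let the limiting channels be positive. Let $P_1\to P$ be signed measures of total mass one, and let $X_j\to0$. Then eventually*
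$$
\Big(K^{(1)}P_1,\ K^{(2)}\bigotimes_j(\mathrm{Id}+X_j)P_1\Big)\in\mathcal N.
$$

*Proof.* (i) Write $(V_1,V_2)=(KP',K'P')$, and pass to a subsequence along which $P'$ and all error matrices converge. By the rank argument preceding (11), the limiting matrices are invertible. Thus eventually $P_2=RP_1$, where $R\in\mathcal G$ converges factorwise to some $\Gamma\in\mathcal G_P$.

Write $R=\bigotimes_j(\mathrm{Id}+X_j)\,\Gamma$ with $X=(X_1,\dots,X_L)\to0$. Then
$$
P_2-\Gamma P_1=\sum_jX_jP+O(\|X\|^2+t\|X\|).
$$
The left side is $O(t)$, and $X\mapsto\sum_jX_jP$ is injective by (2). Hence $X=O(t)$, and the claim follows.

(ii) Let $M$ be a fixed positive channel so close to the identity that the factors of $K^{(i)}M^{-1}$ have positive limits. Eventually $MP_1$ is a probability distribution, and $K^{(1)}M^{-1}$ and $K^{(2)}\bigotimes_j(\mathrm{Id}+X_j)M^{-1}$ are channels. They represent the given pair. ∎

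*Part (b).* We have $\hat U_1=U_1+o_P(t)$ and $\hat U_2=U_2+tK^{(2)}\delta+o_P(t)$. It suffices to show, for deterministic sequences of this form, that
$$
\liminf\Lambda/(Nt^2)\ge I_*(u)/2. \tag{12}
$$
Take a subsequence along which the ratio has a finite limit, and let $(V_1,V_2)$ attain the minimum in $\Lambda$. Pinsker's inequality gives $V_i=U_i+O(t)$, so Lemma 4(i) applies. For $\varphi\in\Phi$, put $\psi_1=(\Gamma^T\varphi)^{(1)}$ and $\psi_2=\varphi^{(2)}$. Then
$$
\psi_2\cdot(\hat U_2-V_2)-\psi_1\cdot(\hat U_1-V_1)=t\,\varphi\cdot\delta+o(t).
$$
For $h_i=O(t)$, the variational inequality for KL gives
$$
\mathrm{KL}(\hat U_i\|V_i)\ge h_i\,\psi_i\cdot\hat U_i-\log E_{V_i}e^{h_i\psi_i}
=h_i\,\psi_i\cdot(\hat U_i-V_i)-\tfrac12h_i^2\operatorname{Var}_{U_i}\psi_i+o(t^2).
$$
Choosing $h_1=-t/c$ and $h_2=t/(1-c)$ yields
$$
\frac{\Lambda}{Nt^2}\ge\varphi\cdot\delta-\frac{\sigma_1^2(\Gamma^T\varphi)}{2c}-\frac{\sigma_2^2(\varphi)}{2(1-c)}+o(1).
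$$
Passing to the limit and taking the supremum over $\varphi$ proves (12).

*Part (c).* The distributions $U_i$ and their limits have full support. The quadratic form in (4) is therefore positive definite on $\Phi$ modulo constants, also in the limit. Let $\varphi_0$ be the maximizer with $E_P\varphi_0=0$. It converges as $N\to\infty$, and
$$
\frac{\sigma_1^2(\varphi_0)}{c}+\frac{\sigma_2^2(\varphi_0)}{1-c}\to I(u).
$$
Define signed measures of total mass zero by
$$
y_1=\frac{\varphi_0^{(1)}U_1}{c},\qquad y_2=-\frac{\varphi_0^{(2)}U_2}{1-c},\qquad v_i=(K^{(i)})^{-1}y_i.
$$
The normal equations for $\varphi_0$ say that $\varphi\cdot\delta=\varphi\cdot(v_1-v_2)$ for all $\varphi\in\Phi$. Hence $\delta+v_2-v_1=\sum_jX_jP$, with bounded $X_j$ by (2).

Apply Lemma 4(ii) to $P+tv_1$ and the matrices $tX_j$. This gives a null pair
$$
V_1=K^{(1)}P+ty_1,\qquad V_2=K^{(2)}Q+ty_2+O(t^2).
$$
Let $\ell$ be the log-likelihood ratio of the alternative against this pair. Under the alternative, $\operatorname{Var}\ell=O(Nt^2)$ and
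$$
E\ell=\frac{t^2}{2}\sum_{i}N_i\sum_g\frac{y_i(g)^2}{U_i(g)}+o(Nt^2)=\{rI(u)+o(1)\}\log(1/\alpha).
$$
Choose $\gamma$ with $rI(u)<\gamma<1$. The power of a valid test is at most
$$\Pr\{\ell>\gamma\log(1/\alpha)\}+\alpha^{1-\gamma},$$
which tends to zero by Chebyshev's inequality. ∎

### A.4 Proof of Theorem 3

*Diagonal form.* Since $D_{123}>0$, the roots of $q$ are real. Thus $(\mathcal F,*)$ has a real basis of orthogonal idempotents $e_0,e_1,e_2$, with $\sum_ze_z=1$ and $E_Pe_z=\lambda_z$. Define a second basis $g_0,g_1,g_2$ by $\langle g_x,e_z\rangle=\lambda_z\mathbf 1\{x=z\}$. Then $\sum_xg_x=1$, and
$$
E_P\big[g_x(G_1)\,e_y^{[2]}e_z^{[3]}\big]=\langle g_x,e_y*e_z\rangle=\lambda_z\mathbf 1\{x=y=z\}.
$$
Each basis sums to the constant function $1$, so it forms the rows of an invertible matrix with column sums one. Therefore $P=RP^\lambda$ for some $R\in\mathcal G$, where $P^\lambda$ is the diagonal table with entries $\lambda_z$. These entries need not be positive. Number them so that $1/\lambda_z$ increases.

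*Equivariance.* Replace a table $U$ by $\tilde RU$ with $\tilde R\in\mathcal G$. Then
$$
M_{jk}\mapsto\tilde R_jM_{jk}\tilde R_k^T,\qquad
J_a\mapsto\sum_b\tilde R_1(a\mid b)\,\tilde R_2J_b\tilde R_2^{-1},\qquad
\omega\mapsto\tilde R_1^{-T}\omega.
$$
Hence $\Omega\mapsto\tilde R_2\Omega\tilde R_2^{-1}$ and $B(\tilde RU)=\tilde RB(U)$.

At $P^\lambda$ we have $\Omega=\operatorname{diag}(1/\lambda_z)$ and $B=\mathrm{Id}$. The eigenvalues are simple by (3). It follows that $B$ is smooth near $U_i$ and that $B(U_i)=K^{(i)}R$. Together with (7), this also proves Remark 5, since conditional independence gives $q(x)=x^2-x$.

*Expansion.* Changing one index of a diagonal cell preserves the majority and cannot produce three distinct indices. Thus $\chi\cdot X_jP^\lambda=0$ for every $X_j$. Conjugation by $R_j$ preserves zero column sums, so the components of $\varphi=R^{-T}\chi$ belong to $\Phi$. Together with the constant function they are linearly independent. They form a basis of $\Phi$, since $\dim\Phi=27-18=9$ by (2).

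By smoothness, $B(\hat U_i)^{-1}=\bigotimes_j(\mathrm{Id}+X_j)B(U_i)^{-1}$ with $X_j=O_P(N^{-1/2})$. The terms $\chi\cdot X_jP^\lambda$ vanish, which leaves
$$
\hat\theta_i=\chi\cdot B(\hat U_i)^{-1}\hat U_i=\chi\cdot P^\lambda+\varphi^{(i)}\cdot(\hat U_i-U_i)+O_P(N^{-1}).
$$
Hence $\sqrt N\Delta$ is asymptotically normal with mean $b=\varphi\cdot(uP)$ and covariance
$$
\Sigma=\frac{\operatorname{Cov}_{U_1}\varphi^{(1)}}{c}+\frac{\operatorname{Cov}_{U_2}\varphi^{(2)}}{1-c}.
$$
This matrix is positive definite because the $U_i$ have full support. Also $N\hat\Sigma\to\Sigma$ in probability, and (4) gives $I(u)=b^T\Sigma^{-1}b$.

Finally, $R^{-1}\{f_j(G_j)P\}$ is obtained from $P^\lambda$ by a linear map on coordinate $j$ alone. It therefore vanishes on cells with three distinct indices, so $b_{\rm fit}=0$. The statistic $W$ is the squared standardized residual of the two majority components after regression on the fit components. Its limit is $\chi^2_2$ with noncentrality
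$$b^T\Sigma^{-1}b-b_{\rm fit}^T\Sigma_{\rm fit}^{-1}b_{\rm fit}=I(u).$$
This proves the theorem. ∎

### A.5 Proof of Theorem 4

In both anchored configurations, each value of $A_1$ determines $A_2$ or $A_3$. These two variables are therefore independent given $A_1$, and $q(x)=x^2-x$. Hence $D_{123}>0$ and we may take $\rho_*=\rho_1$ in (7). This proves the statement on regularity.

The genotypes $G_2$ and $G_3$ are likewise independent given $G_1$. Let $p_z$ and $p_z'$ be their distributions given $G_1=z$, and let $\pi_z=P(G_1=z)$. Each of the families $(p_z)$ and $(p_z')$ is linearly independent, because the two-way margins have rank three.

We claim that if $v=\sum_jX_jP$ vanishes outside the support of $P$, then $X_1=0$. The slice of $v$ at $g_1=b$ is
$$
\sum_zX_1(b\mid z)\,\pi_z\,p_z\otimes p_z'+\pi_b\,(X_2p_b)\otimes p_b'+\pi_b\,p_b\otimes(X_3p_b').
$$
If $p_b(y)=0$, row $y$ of this slice lies outside the support and must vanish. Linear independence of the $p_z'$ then gives $X_1(b\mid z)p_z(y)=0$ for all $z\neq b$. Taking $y=z$ shows that
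$$
X_1(b\mid z)=0\quad\text{whenever}\quad p_b(z)=0<p_z(z).
$$
By symmetry, the same holds with $p'$ in place of $p$.

If $A_2=A_1$, the condition on $p$ holds for all $z\ne b$. If $A_2\le A_1\le A_3$, it holds for $p$ when $z>b$ and for $p'$ when $z<b$. In both cases all off-diagonal entries of $X_1$ vanish, so $X_1=0$.

The $G_1$ margin of such a $v$ is $X_1\pi=0$. Let $\mathcal E$ be the space of vectors that vanish outside the support of $P$. We have shown that every function $f(G_1)$ lies in $(T\cap\mathcal E)^\perp=\Phi+\mathcal E^\perp$. Thus there is $\varphi\in\Phi$ with $\varphi(G)=f(G_1)$ almost surely under $P$, and $\varphi$ can be chosen to depend linearly on $f$.

Take $f=E_P[u\mid G_1]$. Then
$$
\operatorname{Cov}_P(\varphi,u)=\operatorname{Var}_P\varphi=\operatorname{Var}_Pf,\qquad \|\varphi\|_\infty^2\le C\operatorname{Var}_Pf.
$$
Here and below, $C$ denotes constants that depend only on the haplotype distribution. For $\epsilon\le1/4$, each error matrix is within $2\epsilon\le1/2$ of the identity in the $\ell^1$ operator norm. Hence the channels are invertible, $\|\varphi^{(i)}-\varphi\|_\infty\le C\epsilon\|\varphi\|_\infty$ and $\|U_i-P\|_1\le6\epsilon$. It follows that
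$$\sigma_i^2(\varphi)\le(1+C\epsilon)\operatorname{Var}_Pf.$$
Maximizing (4) over multiples of $\varphi$ gives $I(u)\ge I_0(u)/(1+C\epsilon)$.

For the upper bound, unbiasedness gives $\sigma_i^2(\varphi)\ge\operatorname{Var}_P\varphi$ for every $\varphi$. Therefore $I(u)\le c(1-c)\operatorname{Var}_Pu$, which equals $I_0(u)$ when $u$ depends only on $G_1$. ∎

For Remark 7, note that $T$ has dimension 18 throughout a neighbourhood of an anchored haplotype distribution. The orthogonal projection onto $\Phi$ is therefore continuous there. Project the score $\varphi$ constructed above onto $\Phi$ for the nearby distribution, and insert its multiples in (4). This gives $\liminf I(u)/I_0(u)\ge1$. The upper bound just proved holds for every haplotype distribution, so the ratio tends to one.
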